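# A Lindström Theorem for Verifying Probabilistic Timed Automata Against Finite-Word Dense-Time Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic timed automata (PTAs) can be model-checked in exponential time against deterministic timed automata (DTAs). We ask whether any richer specification formalism admits exact model checking. We consider properties of finite timed words definable in monadic second-order logic with distance predicates, which covers nondeterministic timed automata and pointwise Metric Temporal Logic. A *formalism* is a class of such properties that can test whether a letter occurs, and is closed under Boolean operations and under renaming and hiding of events with untimed look-ahead. We prove that the DTA languages are the largest formalism for which one can decide whether the maximum acceptance probability of a PTA exceeds a threshold. They are also the largest formalism for which this probability is always rational. First, we show that every definable property not recognised by a DTA is sensitive to arbitrarily many past timestamps in succession along a single word. Then we turn any such property into one fixed specification with an undecidable threshold problem.

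## 1 Introduction

Probabilistic timed automata (PTAs) [13, 19] combine the clocks of timed automata [1] with the random and nondeterministic choices of Markov decision processes. They are a standard model for randomised real-time protocols. Their verification reduces questions about a PTA to questions about a finite Markov decision process.

For linear-time properties, this reduction goes through a product with an automaton. Sproston [20] treated untimed deterministic automata. Fu, Li and Li [12] extended the product to deterministic timed automata (DTAs) and proved that the problem is EXPTIME-complete. They also showed that minimum acceptance probabilities are undecidable for nondeterministic timed automata. They left maximum probabilities open and proposed Metric Temporal Logic as a direction for further work.

Their undecidability proof uses no randomness: it transfers the undecidability of universality for timed automata. It therefore says nothing about the many formalisms that go beyond DTAs and still have a decidable universality problem. There is reason to hope that one of these works for PTAs. Timed automata can be verified against Metric Interval Temporal Logic (MITL) [2], which is closed under negation and is not contained in the DTA languages. Finite Markov decision processes can be verified against all regular properties [9].

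In this paper we study all such formalisms at once, and ask whether determinism is necessary.

*Our Contributions.* We work with properties of finite timed words that are definable in monadic second-order logic with distance predicates. A *formalism* is a class of these that can test whether a letter occurs, and is closed under Boolean operations and under inverse *views*. A view renames or hides each event according to its letter and the set of letters that come later. Our main result (Theorem 3) is that the following are equivalent for every formalism:

- all its properties are recognised by DTAs;
- for each of its properties, it is decidable whether the maximum acceptance probability of a given PTA exceeds a given rational number;
- all its maximum acceptance probabilities are rational.

The DTA languages themselves form a formalism. So, under these closure assumptions, the product construction of [12] already covers every formalism that admits exact verification. The result is a maximality theorem in the style of Lindström [15].

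The proof has two parts. We introduce the *width* of a timed language and show that definable languages of finite width are deterministic (Theorem 1). We then show that every definable language of infinite width can force a scheduler to announce its choices before it sees the relevant coin tosses. This gives undecidability and irrational values (Theorem 2).

As an application, untimed "eventually" together with a single timed modality $\Diamond_I$ is undecidable over PTAs whenever $I$ has a positive finite endpoint. This covers MITL, and it gives a negative answer to the question of [12] about maximum probabilities.

The proofs of four technical statements are in the appendix.

## 2 Preliminaries

### 2.1 Timed Languages

*Timed Words.* A *timed word* over a finite alphabet $\Sigma$ is a finite sequence of *events* $w=(a_1,t_1)\cdots(a_m,t_m)$ with $a_i\in\Sigma$ and real timestamps $0\le t_1\le\dots\le t_m$. We count the origin $t_0=0$ among the timestamps, except when the word serves as a suffix of another word. We write $w_{\le r}$ for the prefix of events with timestamp at most $r$.

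The *position* of a time is its class modulo 1. The positions of a word are those of its timestamps. A position *lies in* an interval if one of its representatives does.

*Definable Languages.* We regard $w$ as a structure with domain $\{0,\dots,m\}$, its order, and a unary predicate for each letter. For each natural number $c$ there are also the binary predicates "$i\le j$ and $t_j-t_i<c$" and "$i\le j$ and $t_j-t_i\le c$". A timed language is *definable* if it is the set of timed words satisfying a monadic second-order (MSO) sentence over this signature (cf. [23]).

Languages of timed automata without silent transitions are definable: one guesses the rule used at each event and measures each clock from its last reset. Languages of pointwise Metric Temporal Logic, with or without past operators, are definable as well. A language is *deterministic* if a DTA with accepting modes recognises it.

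Below we fix a definable language $L$ over $\Sigma$, given by a sentence of quantifier rank $q$ with constants at most $M\ge1$. The definition gives:

> **(Inv)** Whether $w\in L$ depends only on the letters of $w$ and the signs of $t_j-t_i-c$ for $0\le i\le j\le m$ and $c\in\{0,\dots,M\}$.

*Automorphisms.* An *automorphism* is an increasing bijection $\pi:\mathbb R\to\mathbb R$ with $\pi(t+1)=\pi(t)+1$. It acts on words through their timestamps. It is *supported in* an open interval $J$ if it is the identity outside $J+\mathbb Z$. By (Inv), automorphisms that fix $0$ preserve $L$.

*Frames and Types.* Let $r\ge 0$. A *frame* at $r$ is a finite sequence of disjoint closed intervals $\{r\}=I_0<I_1<\dots<I_k$ in $[r,r+1)$, called *slots*.

- The frame *fits* a word $u$ with timestamps at most $r$ if no position of $u$ lies in a slot of positive length.
- It *carries* a suffix $v$ with timestamps at least $r$ if every position of $v$ lies in a slot.

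If the frame carries $v$, annotate each event $(a,t)$ of $v$ with its slot and with $\min(\lfloor t-r\rfloor,M+1)$. The *type* of $v$ in the frame consists of $k$, the indices of the singleton slots, and the rank-$q$ MSO theory of the annotated structure. There are finitely many types for each $k$. Applying an automorphism to both $v$ and the frame leaves the type unchanged.

Besides (Inv), we use definability only through the next two lemmas.

**Lemma 1.** *If a frame fits $u$ and carries suffixes $v,v'$ of the same type, then $uv\in L$ iff $uv'\in L$.*

**Lemma 2.** *There is a number $H$ such that every $z\in\Sigma^*$ has a $z'\in\Sigma^*$ of length at most $H$ with the following property. If the events of a timed word at some time $t>0$ spell $z$, then replacing them by events at time $t$ that spell $z'$ does not affect membership in $L$.*

### 2.2 Probabilistic Timed Automata

We use the model of [12, 19]. A PTA $\mathcal C$ has finitely many locations, clocks and actions, an initial location, and an invariant for each location. Each pair of a location and an action has an enabling condition and a distribution over pairs of a reset set and a target location. Clock constraints use natural constants, and probabilities are rational. Each location has a label from a finite alphabet $\Gamma$, and some locations are *final*.

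A *scheduler* alternately chooses a delay and an enabled action, as a function of the path so far. It is *time-divergent* if the elapsed time is almost surely infinite. We consider only PTAs that have such a scheduler.

Each action *emits* an event, made of the label of the location entered and the current time. A path is *accepted* by a timed language $K$ over $\Gamma$ if it enters a final location, and the word emitted up to and including the first such entry is in $K$. We write $\mathrm P^{\max}(\mathcal C,K)$ for the supremum of the acceptance probability over time-divergent schedulers.

## 3 Problem Statement

**Definition 1 (Views).** A *view* from $\Gamma$ to $\Sigma$ is a function $h:\Gamma\times2^\Gamma\to\Sigma\cup\{\varepsilon\}$. It maps timed words over $\Gamma$ to timed words over $\Sigma$ as follows. Consider an event with letter $b$, and let $S$ be the set of letters of the subsequent events. The event keeps its timestamp and receives the letter $h(b,S)$, or is deleted if $h(b,S)=\varepsilon$.

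We write $\Diamond b$ for the language of timed words in which the letter $b$ occurs.

**Definition 2 (Formalisms).** A *formalism* is a class $\mathfrak F$ of definable timed languages, over arbitrary finite alphabets, such that:

1. $\mathfrak F$ contains all languages $\Diamond b$;
2. over each alphabet, $\mathfrak F$ is closed under union and complement;
3. if $K\in\mathfrak F$ and $h$ is a view into the alphabet of $K$, then $h^{-1}(K)\in\mathfrak F$.

For a temporal logic, condition 3 amounts to substituting Boolean combinations of letters and formulas $\Diamond b$ for the letters, and relativising the modalities to the events that remain visible.

For a fixed language $K$, the problem PTA-Threshold$(K)$ is:

- **Input:** a PTA $\mathcal C$ and a rational number $\rho$;
- **Output:** whether $\mathrm P^{\max}(\mathcal C,K)>\rho$.

A negative answer says that every time-divergent scheduler avoids the behaviours in $K$ with probability at least $1-\rho$.

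The positive side of our result comes from [12].

**Proposition 1.** *The deterministic languages form a formalism. If $K$ is deterministic, then $\mathrm P^{\max}(\mathcal C,K)$ is rational for every $\mathcal C$, and PTA-Threshold$(K)$ is in EXPTIME.*

## 4 Languages of Finite Width

**The Main Idea.** A future instant is critical if moving events slightly away from it can change acceptance. A DTA needs a clock for each critical instant. Having many critical instants at once is not yet useful for a reduction, because different instants might be testable only after incompatible continuations. We show that if their number is unbounded, then arbitrarily many can be met one after another along a single word.

A *history* is a pair $(u,r)$ of a timed word and a time $r$ no smaller than its timestamps. We abbreviate $(w_{\le r},r)$ to $w|r$. A *continuation* of $(u,r)$ is a suffix with timestamps at least $r$. The *residual* $R(u,r)$ is the set of continuations $v$ with $uv\in L$.

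Let $v$ be a continuation and let $p\ne p'$ be points of $(r,r+1)$. We say that $p'$ is *adjacent* to $p$ if the closed interval between them contains no position of $u$ or $v$, except possibly $p$. In that case $v[p\to p']$ is obtained by moving the events at time $p+k$ to time $p'+k$, for every $k\ge0$. By (Inv), the membership of $v[p\to p']$ in $R(u,r)$ is the same for all adjacent $p'$ on the same side of $p$.

**Definition 3 (Critical Points).** A time $p\in(r,r+1)$ is *critical* for $(u,r)$ if, for some continuation $v$ and some adjacent $p'$, exactly one of $v$ and $v[p\to p']$ is in $R(u,r)$. This pair of continuations is a *witness* for $p$.

Since $p'$ may be taken arbitrarily close to $p$, the critical points depend only on the pair $(r,R(u,r))$. This dependence commutes with automorphisms.

**Lemma 3.** *Let $(u,r)$ be a history.*

*(a) If $p$ is critical, then $p-c$ is a timestamp of $u$ for some $c\in\{1,\dots,M\}$.*

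*(b) If an open interval $J\subseteq(r,r+1)$ contains no critical point, then every automorphism supported in $J$ preserves $R(u,r)$.*

*(c) Let $r'\ge r$ and let $x$ be a continuation with timestamps at most $r'$. Suppose that $p$ is critical for $(ux,r')$, and that its position differs from that of $r$ and from those of $x$. Then the point of $(r,r+1)$ congruent to $p$ is critical for $(u,r)$.*

Part (c) has the following special case:

$$\text{if } r\le s<p<r+1 \text{ and } p \text{ is critical for } w|s, \text{ then } p \text{ is critical for } w|r. \tag{1}$$

**Definition 4 (Width).** A *chain* of length $m$ along a word $w$ is a sequence $0\le r_0<r_1<\dots<r_m<r_0+1$ such that $r_i$ is critical for $w|r_{i-1}$ for $1\le i\le m$. The *width* of $L$ is the supremum of the lengths of chains.

By (1), every subsequence of a chain is a chain.

*Example 1.* Let $L$ say that the last event comes exactly one time unit after an earlier event. If $w$ has events at times $0<t_1<\dots<t_m<1$, then $1<1+t_1<\dots<1+t_m$ is a chain along $w$. So this language has infinite width.

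**Proposition 2.** *If $L$ has finite width, then the number of critical points of a history is bounded.*

*Proof.* Let $n$ be the width, and fix a history $(u,r)$.

*Step 1: small frames.* We show that every critical point $p$ has a witness $(v,v[p\to p'])$ carried by a frame that fits $u$, has at most $4n+6$ slots, and has $\{p\}$ and $\{p'\}$ as slots.

Start with any witness $(v,v')$ and put $z_0=r$. Given $z_j<r+1$, let $z_{j+1}$ be the least point above $z_j$ among $r+1$, $p$, $p'$, and the critical points of $(uv)|z_j$ and $(uv')|z_j$. Choose a closed interval of positive length inside $(z_j,z_{j+1})$ that contains no position of $u$. Choose an automorphism supported in $(z_j,z_{j+1})$ that moves all positions of $v$ in this gap into the chosen interval, and apply it to both $v$ and $v'$. Events up to time $z_j$ do not move. By Lemma 3(b), the new pair is still a witness.

By Lemma 3(a), every $z_j\in(r,r+1)$ other than $p'$ is a position of $u$. So the process reaches $r+1$. Later stages do not alter earlier prefixes. Hence, by (1), the points $z_j$ that arose as critical points for $uv$ form, together with $r$, a chain along the final word $uv$. The same holds for $uv'$. Thus at most $2n+2$ of the $z_j$ lie in $(r,r+1)$. The singletons $\{z_j\}$ with $z_j<r+1$ and the chosen intervals form the required frame.

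*Step 2: a common template.* Suppose there are $N$ critical points, and choose a witness and a frame for each as in Step 1. Classify them by the types of the two continuations and by the indices of the slots $\{p\}$ and $\{p'\}$. The number of classes is at most a constant $C$ independent of $(u,r)$. Keep a class with at least $N/C$ members.

Take one member as a template, with witness $(v,v')$, points $p,p'$ and slots $I_0,I_1,\dots$. For each member $i$, with points $p_i,p_i'$, let $\pi_i$ be an automorphism that maps the template frame onto the frame of $i$. By Lemma 1,

> $(\ast)$ $\pi_i$ maps $r,p,p'$ to $r,p_i,p_i'$, the frame $\pi_i(I_0),\pi_i(I_1),\dots$ fits $u$, and $(\pi_i v,\pi_i v')$ is a witness for $p_i$.

*Step 3: a common prefix.* Let $I_k$ be the earlier of the slots $\{p\}$ and $\{p'\}$. We make the $\pi_i$ agree on $I_0,\dots,I_{k-1}$ while preserving $(\ast)$. For each slot we keep at least a fraction $1/(2n+1)$ of the members.

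They already agree on $I_0$. Suppose they agree on $I_0,\dots,I_{l-1}$, where $l<k$. Put $s=\max\pi_i(I_{l-1})$. All the words $\pi_i v$ and $\pi_i v'$ have the same prefix $x$ up to time $s$.

Put $y_0=s$, and let $y_{j+1}$ be the least critical point of $(ux,y_j)$ below $r+1$, for as long as there is one. These points form a chain along $ux$. So they divide $(s,r+1)$ into at most $n$ points and $n+1$ open intervals. By Lemma 3(a), the $y_j$ with $j\ge1$ are positions of $u$. Since the frames fit $u$, each slot $\pi_i(I_l)$ lies within one of the pieces. Keep the members that belong to the most frequent piece.

If this piece is a point, the remaining $\pi_i$ agree on $I_l$. Otherwise it is an open interval $J$ with left endpoint $y_j$. Let $i^*$ be a remaining member for which $\max\pi_{i^*}(I_l)$ is least. For each remaining $i$, both $\pi_i(I_l)$ and $\pi_{i^*}(I_l)$ lie in $J$ and below $\pi_i(I_{l+1})$. So some automorphism supported in $J$ maps $\pi_i(t)$ to $\pi_{i^*}(t)$ for all $t\in I_l$ and fixes the other slots of member $i$. Compose $\pi_i$ with it. All events of the witness after $x$ come later than $y_j$, so Lemma 3(b) for $(ux,y_j)$ shows that $(\ast)$ still holds.

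At the end, the $\pi_i$ agree on $I_0,\dots,I_{k-1}$. Put $s=\max\pi_i(I_{k-1})$ and let $x$ be the common prefix up to time $s$. The rest of $\pi_i v$ has no event before time $p_i$. It therefore shows that $p_i$ is critical for $(ux,s')$ for every $s'\in[s,p_i)$. Hence $s$ and the remaining points $p_i$, in increasing order, form a chain along $ux$. At most $n$ members remain, and so
$$N\le C\,n\,(2n+1)^{4n+6}. \qquad\square$$

The next step follows the pattern of the characterisations of deterministic languages by supports of residuals in [6, 8]. Here Lemma 1 supplies the finiteness.

**Proposition 3.** *If the number of critical points of a history is bounded, then $L$ is deterministic.*

*Proof.* Let $N$ be the bound. For a word $u$ with last timestamp $r$, define its *state* to be $\xi(u)=(\Theta,R)$, where $R=R(u,r)$. The set $\Theta$ consists of $r$ and, for each critical point of $(u,r)$, the latest timestamp of $u$ congruent to it. Thus $r=\max\Theta$ and $|\Theta|\le N+1$. By Lemma 3(a), $\Theta\subseteq[r-M,r]$.

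An automorphism that fixes $\Theta$ pointwise is a product of automorphisms supported in the gaps between the critical points. By Lemma 3(b), it preserves $R$.

*There are finitely many orbits of states under automorphisms.* The sets $\Theta$ have bounded size and diameter, so they form finitely many orbits. Fix $\Theta$. Consider the frames that have a singleton slot at each position of $\Theta$ and one slot of positive length in each gap. Every continuation is carried by such a frame, and its type does not depend on which one. Call this its $\Theta$-type.

Two continuations of the same $\Theta$-type can be moved, by automorphisms fixing $\Theta$, into one such frame that fits $u$. By Lemma 1, both or neither belong to $R$. So $R$ is a union of $\Theta$-types. These types are bounded in number and respected by automorphisms, which proves the claim.

*Successors.* Let $t\ge r$ and $\xi(u\,(a,t))=(\Theta',R')$. Then $R'=\{v\mid(a,t)v\in R\}$. By Lemma 3(c), every critical point of $(t,R')$ is congruent to an element of $\Theta$. So $\Theta'$ consists of $t$ and the elements of $\Theta$ congruent to such points. The successor is thus a function of $\xi(u)$, $a$ and $t$ that commutes with automorphisms. There are two cases.

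- Suppose $t-r\le M$. Two such times that compare in the same way with all $\tau+c$, for $\tau\in\Theta$ and $c\in\{0,\dots,2M\}$, are related by an automorphism fixing $\Theta$, and hence fixing $\xi(u)$. So these comparisons, the letter $a$ and the orbit of $\xi(u)$ determine the orbit of the successor. They also determine which elements of $\Theta$ survive.
- Suppose $t-r>M$. Then $\Theta'=\{t\}$ by Lemma 3(a). By (Inv), the successors for different such $t$ are translates of each other. So the orbit of the successor depends only on $a$ and the orbit of $\xi(u)$.

Now build a DTA with $N+2$ clocks. A mode records the orbit of the state and assigns distinct clocks to the elements of $\Theta$, listed in increasing order. The clock assigned to $\tau$ shows the time since $\tau$. Guards perform the comparisons above, and every transition resets an unassigned clock for the new timestamp. A mode is accepting if the empty continuation is in $R$. This DTA recognises $L$. $\square$

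Propositions 2 and 3 give the main result of this section.

**Theorem 1.** *Every definable timed language of finite width is deterministic.*

## 5 Languages of Infinite Width

**The Main Idea.** A scheduler sees the outcome of every coin toss. We use $L$ to make this knowledge useless. The scheduler first *commits* to a sequence of colours by placing events in time. It later *reveals* the sequence, one colour at a time, to a probabilistic machine. During this phase it is challenged at random to exhibit a critical point of the colour it is revealing. Enough critical points in a row imply that this colour was committed at the corresponding place. So the scheduler can skip colours, but it cannot safely invent them. We choose the payoffs so that skipping never helps.

**The Specification.** Let $\Delta=\{0,1,2\}$, and let $\Lambda=\Delta\times\{\text{even},\text{odd}\}$ be the set of *colours*. The alphabet $\Gamma$ consists of the letters
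$$\mathsf{main}(\lambda,a),\quad \mathsf{test}(S,a),\quad \mathsf{open},\quad \mathsf{ask}(\lambda),\quad \mathsf{win},\quad \mathsf{idle},$$
where $\lambda\in\Lambda$, $a\in\Sigma$ and $\emptyset\ne S\subseteq\{1,2\}$. For $i\in\{1,2\}$, the view $h_i$ acts as follows:

- $\mathsf{main}(\lambda,a)$ becomes $a$ if both $\mathsf{open}$ and $\mathsf{ask}(\lambda)$ occur later;
- $\mathsf{test}(S,a)$ becomes $a$ if $i\in S$ and $\mathsf{open}$ does not occur later;
- every other event is deleted.

The views depend only on $\Sigma$. With $\triangle$ for symmetric difference, put
$$\Phi_L\;=\;\Diamond\mathsf{win}\;\cup\;\bigl(h_1^{-1}(L)\,\triangle\,h_2^{-1}(L)\bigr).$$
Every formalism that contains $L$ contains $\Phi_L$. From here to the end of the proof of Theorem 2, we assume that $L$ has infinite width.

**Choosing a Time Lag.** Lemma 3(a) traces a critical point to an event in one of $M$ earlier time units. We need to trace it to one particular time unit.

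A chain $r_0<\dots<r_m$ along $w$ is *interior* if it lies in $(T,T+1)$ for an integer $T$. By passing to subsequences, we obtain arbitrarily long interior chains. Such a chain *uses the lag* $c\in\{1,\dots,M\}$ if $w$ has a timestamp in $[r_0-c,r_m-c]$.

Let $D\subseteq\{1,\dots,M\}$ be minimal under inclusion such that arbitrarily long interior chains use only lags in $D$. By Lemma 3(a), $D$ is nonempty. Fix $d\in D$. By minimality, there is $B\ge1$ such that

$$\text{every interior chain of length at least } B \text{ that uses only lags in } D \text{ uses the lag } d. \tag{2}$$

Put $\theta=2^{-B}$.

**Lemma 4.** *For every $m\ge1$ there is an integer $T\ge d$ with the following property. Let $0<\alpha<\beta<1$ and $1\le m'\le m$. Let $W_1<\dots<W_{m'}$ be disjoint closed intervals of positive length in $(\alpha,\beta)$. Then there is a word $w$ such that:*

*(i) every position of $w$ in $[\alpha,\beta]$ lies in the interior of some $W_k$;*

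*(ii) $w$ has no timestamp in $T-c+[\alpha,\beta]$ for $c\in\{1,\dots,M\}\setminus D$;*

*(iii) for each $k$, the history $w|(T+\min W_k)$ has a critical point in the interior of $T+W_k$.*

*Proof.* Take an interior chain $r_0<r_1<\cdots$ of length at least $\max(B,2m+1)$ that uses only lags in $D$. Say it runs along $w_0$ and lies in $(T,T+1)$. By (2) it uses the lag $d$, so $T\ge d$.

For $0\le k\le m$, choose a closed interval $G_k\subseteq(r_{2k},r_{2k+1})$ of positive length that contains no position of $w_0$. For $k\ge1$, the interval $J_k=[\max G_{k-1},\min G_k]$ has $r_{2k}$ in its interior. By (1), $r_{2k}$ is critical for $w_0|\min J_k$.

Let $\pi$ be an automorphism that fixes the integers, maps $\min G_0$ to $T+\alpha$, maps $J_k$ onto $T+W_k$ for $k\le m'$, and maps $\max G_{m'}$ to $T+\beta$. Then $w=\pi(w_0)$ has the three properties. $\square$

**The Construction.** A *probabilistic machine* $\mathcal P$ has a finite set of states, an initial state, and a rational distribution over successors for each state and each letter of $\Delta$. Each state $s$ has a rational weight $g(s)\in[\frac12,1]$. For $y\in\Delta^*$, let $g(y)$ be the expected weight of the state reached on input $y$.

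We describe a PTA $\mathcal C_{\mathcal P}$ as a protocol for the scheduler. All invariants are $\mathbf{true}$. Every location has an action *quit*, always enabled, which leads to a non-final sink with a self-loop. A scheduler that misses a deadline can only quit. Actions with no specified letter emit $\mathsf{idle}$.

The PTA can *mark* the current position by resetting a dedicated clock. It then demands a new reset each time this clock reaches 1, by blocking further progress until the reset is done. The finite control and the guards can thus compare the current position with all marks. Position $0$ is marked initially. One more clock, reset at every action, ensures that a new mark is set only after a positive delay.

1. *Preparation.* During the first time unit the scheduler marks positions $0<\alpha<\beta<1$. Until phase 3 it may emit $\mathsf{main}$ letters freely, except as restricted in phase 2. For each of the last $M$ completed time units, the control records whether a $\mathsf{main}$ letter was emitted at a position in $(\alpha,\beta)$.

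2. *Commitment.* This phase starts at time $T-d+\alpha$, for an integer $T\ge d$ of the scheduler's choice. It consists of consecutive *cells*. In cell $j$ the scheduler declares a colour $\lambda$ with the parity of $j$, and may emit $\mathsf{main}$ letters of colour $\lambda$ only. It must end the cell before time $T-d+\beta$. A fair coin then decides whether another cell begins or the phase ends. When the phase ends, the current position $\gamma$ is marked.

3. *Revelation.* This phase starts at time $T+\alpha$, provided that no $\mathsf{main}$ letter was emitted in $T-c+(\alpha,\beta)$ for any $c\in\{1,\dots,M\}\setminus D$. The control holds a state $s$ of $\mathcal P$, at first the initial one. The scheduler repeatedly chooses one of two moves.
   - It may *stop*. With probability $1-\theta g(s)$ the PTA enters a final location labelled $\mathsf{win}$. Otherwise it enters the sink.
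   - It may play its next cell, say the $j$-th. It declares a colour $\lambda$ with the parity of $j$ and plays $B$ *rounds*. If none is challenged, $\mathcal P$ takes a random step on the first component of $\lambda$.

   A round begins with the letter $\mathsf{open}$ at a time $l>T+\alpha$ and ends at a time $e<T+\gamma$. During the round the scheduler marks two times $l<p_1<p_2<e$. It may emit $\mathsf{main}$ letters at times greater than $l$, and $\mathsf{test}$ letters subject to the copy rule below. At time $e$ a fair coin decides whether the round is *challenged*. If it is, the PTA emits $\mathsf{ask}(\lambda)$ and moves to phase 4.

4. *Certification.* The scheduler may go on emitting $\mathsf{test}$ letters under the copy rule. At any time whose position is outside $[p_1,p_2]$, it may enter a final location.

The *copy rule* is the following. At each time $p_1+k$ with $k\ge0$, the scheduler may emit up to $H$ letters of the form $\mathsf{test}(\{1\},a)$, where $H$ comes from Lemma 2. The control stores them. At time $p_2+k$ the scheduler must emit the same sequence with $\{2\}$ in place of $\{1\}$. All other $\mathsf{test}$ letters have $S=\{1,2\}$ and a position outside $[p_1,p_2]$.

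Since $M,D,d,B,H$ are constants, $\mathcal C_{\mathcal P}$ is computable from $\mathcal P$.

Given a path, let $w^\lambda$ be the timed word over $\Sigma$ formed by its $\mathsf{main}$ letters of colour $\lambda$. A round $[l,e]$ of colour $\lambda$ is *sound* if $w^\lambda|l$ has a critical point in $(l,e)$. Whether a round is sound is settled before its coin is tossed.

**Lemma 5.** *(a) If an unsound round is challenged, the path is not accepted by $\Phi_L$.*

*(b) Suppose that $n$ cells were committed, and that each of the first $m$ revealed cells consists of $B$ sound rounds. Then $m\le n$. If $m=n$, these $m$ cells have the committed colours, in order.*

*Proof.* (a) The letter $\mathsf{win}$ does not occur. Suppose the path enters a final location. The two views of its word are then $w^\lambda_{\le l}v_1$ and $w^\lambda_{\le l}v_2$, where $v_i$ comes from the $\mathsf{test}$ letters with $i\in S$ after the last $\mathsf{open}$. By the copy rule, an automorphism supported in $(l,e)$ maps $v_1$ to $v_2$. By Lemma 3(b), both views are in $L$ or neither is.

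(b) Consider one of the $m$ cells, of colour $\lambda$. Let $r_0$ be the start of its first round, and let $r_k$ be a critical point showing that its $k$-th round is sound. By (1), $r_0<\dots<r_B$ is a chain along $w^\lambda$. It lies in $T+(\alpha,\gamma)$, and the entry condition of phase 3 ensures that it uses only lags in $D$. By (2), $w^\lambda$ has an event in $[r_0-d,r_B-d]$. This event was emitted during phase 2, so it belongs to a committed cell of colour $\lambda$.

The events found for successive revealed cells have strictly increasing timestamps. Consecutive revealed cells have different colours, because their parities differ. So the corresponding committed cells are strictly increasing. The $m$ revealed colours therefore form a subsequence of the committed ones, and both claims follow. $\square$

**Proposition 4.** *For every probabilistic machine $\mathcal P$,*
$$\mathrm P^{\max}(\mathcal C_{\mathcal P},\Phi_L)\;=\;1-\inf_{x\in\Delta^\omega}\ \sum_{n\ge1}2^{-n}\,\theta^{\,n+1}\,g(x_1\cdots x_n).$$

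*Proof.* By the *loss* we mean the probability that the path is not accepted.

*Lower bound on the loss.* Fix a scheduler. Up to the end of phase 2, the only random choices are the coins between cells. So the scheduler determines one sequence of letters of $\Delta$, which it commits for as long as these coins let it continue. If this sequence is finite, extend it arbitrarily. This gives $x\in\Delta^\omega$.

Imagine these coins tossed in advance, and condition on the $n$-th being the first to end the phase. This event has probability $2^{-n}$. We show that the conditional loss is at least $\theta^{n+1}g(x_1\cdots x_n)$. This is clear if phase 3 is not reached, so assume that it is.

Sample in advance, independently for each $j\ge1$, a successor in $\mathcal P$ for each pair of a state and a letter, to be used after the $j$-th revealed cell. Fix the sample, and let $s^*$ be the state to which it leads on input $x_1\cdots x_n$. Follow the path on which no round is challenged. Let $m$ be the number of initial revealed cells that are completed with $B$ sound rounds. These cells pass unchallenged with probability $\theta^m$. After them there are two possibilities.

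- The scheduler stops in some state $s$. It then loses with probability $\theta g(s)$.
- It neither stops nor completes another cell with $B$ sound rounds. The first round that is unsound or never completed is reached with probability at least $2^{-(B-1)}$. By Lemma 5(a), the loss from there is at least $\frac12$. So the scheduler loses with probability at least $\theta$.

By Lemma 5(b), $m\le n$. If $m=n$, the state after these cells is $s^*$, and the loss is at least $\theta^{n+1}g(s^*)$. If $m<n$, the loss is at least
$$\tfrac12\theta^{m+1}\;\ge\;\tfrac12\theta^{n}\;\ge\;\theta^{n+1}\;\ge\;\theta^{n+1}g(s^*).$$
Averaging over the sample gives the bound, since $g(s^*)$ has mean $g(x_1\cdots x_n)$.

*Upper bound on the loss.* Fix $x\in\Delta^\omega$ and $N\ge1$. Give cell $j$ the colour formed by $x_j$ and the parity of $j$. Choose $\alpha,\beta$ and disjoint closed intervals $W_1<\dots<W_{NB}$ of positive length in $(\alpha,\beta)$. Assign $B$ consecutive intervals to each of the cells $1,\dots,N$.

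For each colour $\lambda$ of these cells, apply Lemma 4 with $m=NB$ to the intervals of that colour. This gives words $w^\lambda$, all for the same $T$. The scheduler emits the events of these words as $\mathsf{main}$ letters at their timestamps, until it stops, quits or is challenged.

In phase 2 it ends each cell shortly after the last interval assigned to that cell. By (i), it respects the restriction on colours. If the coins call for a cell $N+1$, it quits. Otherwise $n\le N$ cells are committed, and by (ii) it may enter phase 3. It reveals these $n$ cells, using the intervals $T+W_k$ as rounds, and then stops. By (i), all $\mathsf{main}$ letters due in this phase fall strictly inside rounds.

Consider a round $[l,e]$ of colour $\lambda$. By (iii), $w^\lambda|l$ has a witness $(v,v[p\to p'])$ with $p,p'\in(l,e)$. By Lemma 2, we may assume that $v$ has at most $H$ events at each time $p+k$. Let $p_1<p_2$ be the points $p,p'$, and let $v_i$ be the member of the witness whose moved events are at position $p_i$. The scheduler emits $v_1$ and $v_2$ together as $\mathsf{test}$ letters, which obeys the copy rule.

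If the round is not challenged, the scheduler abandons this pair. If it is challenged, the scheduler completes the pair and enters a final location. Exactly one of the two views is then in $L$, so the path is accepted. In all cases the scheduler finally moves to the sink and lets time diverge.

When $n\le N$ cells are committed, the path can be lost only at the stop, so the conditional loss is exactly $\theta^{n+1}g(x_1\cdots x_n)$. The total loss exceeds the series for $x$ by at most $2^{-N}$. Letting $N\to\infty$ finishes the proof. $\square$

We use two known facts.

- A *rational series* is a function $f:\Delta^*\to\mathbb Q$ of the form $f(y_1\cdots y_n)=e_1^{\top}A_{y_1}\cdots A_{y_n}\zeta$, with rational matrices $A_\delta$ and a rational vector $\zeta$. These are the functions computed by weighted automata over $\mathbb Q$. They are effectively closed under linear combinations, pointwise products and concatenation products [4].
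- Given a probabilistic finite automaton over two letters with rational probabilities, and a rational cut-point, it is undecidable whether some word has acceptance probability strictly above the cut-point [5].

**Theorem 2.** *Let $L$ be a definable timed language of infinite width.*

*(a) There is a rational number $\rho$ such that it is undecidable, given a PTA $\mathcal C$, whether $\mathrm P^{\max}(\mathcal C,\Phi_L)>\rho$.*

*(b) There is a PTA $\mathcal C$ for which $\mathrm P^{\max}(\mathcal C,\Phi_L)$ is irrational.*

*Proof.* We first encode a rational series $f$ in a probabilistic machine, in the manner of Turakainen [22]. Choose an integer $\kappa\ge2$ that bounds the sum of the absolute values in every row of every $A_\delta$. Choose an integer $Z\ge1$ that bounds all $|\zeta_i|$.

The machine has states $(i,\epsilon)$ with $\epsilon=\pm1$, and an absorbing state $\bot$. It starts in $(1,+1)$. On letter $\delta$ it moves from $(i,\epsilon)$ to $(j,\epsilon\cdot\operatorname{sign}A_\delta[i,j])$ with probability $|A_\delta[i,j]|/\kappa$, and to $\bot$ with the remaining probability. Put $g(i,\epsilon)=\frac34-\frac{\epsilon\zeta_i}{4Z}$ and $g(\bot)=\frac34$. Then $g(y)=\frac34-f(y)/(4Z\kappa^{|y|})$. Proposition 4 gives

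$$\mathrm P^{\max}(\mathcal C_{\mathcal P},\Phi_L)=\rho+\frac{\theta}{4Z}\,\sup_{x\in\Delta^\omega}\sum_{n\ge1}\eta^n f(x_1\cdots x_n), \tag{3}$$

where
$$\rho=1-\frac{3\theta^2}{4(2-\theta)},\qquad \eta=\frac{\theta}{2\kappa}.$$
The number $\rho$ does not depend on $f$, and $1/\eta$ is an integer that is at least 8.

(a) Take a probabilistic automaton over $\{0,1\}$ and a cut-point. For $y\in\{0,1\}^*$, let $f(y2)$ be the acceptance probability of $y$ minus the cut-point. Let $f$ vanish on all other words. This is a rational series, and each sum in (3) has at most one nonzero term. So the value exceeds $\rho$ iff some word has acceptance probability above the cut-point.

(b) For $y\in\Delta^*$, let $j(y)$ be the number of 2's in $y$, and let $i(y)$ be the length of its longest suffix without a 2. Both are rational series. Hence so is the function $f$ with
$$f(y2)=1-2\bigl(i(y)-j(y)\bigr)^2$$
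that vanishes on words not ending in 2.

Let $x^*$ have a 2 exactly at the indices $k(k+1)/2$ for $k\ge1$. Along $x^*$, the series $f$ equals 1 at these indices and 0 elsewhere. Suppose that $x$ first departs from this pattern of 2's at index $n$. Its $n$-th term in (3) is then smaller than that of $x^*$ by at least $\eta^n$. Since $f\le1$, its later terms gain at most $\sum_{k>n}\eta^k<\eta^n$. So the supremum equals $\sum_{k\ge1}\eta^{k(k+1)/2}$. The expansion of this number in base $1/\eta$ is not eventually periodic, so it is irrational. $\square$

We can now state the main result.

**Theorem 3.** *For every formalism $\mathfrak F$ in the sense of Definition 2, the following are equivalent.*

1. *Every language in $\mathfrak F$ is deterministic.*
2. *PTA-Threshold$(K)$ is in EXPTIME for every $K\in\mathfrak F$.*
3. *PTA-Threshold$(K)$ is decidable for every $K\in\mathfrak F$.*
4. *$\mathrm P^{\max}(\mathcal C,K)$ is rational for every PTA $\mathcal C$ and every $K\in\mathfrak F$.*

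*In particular, the deterministic languages are the largest formalism with any of the properties 2, 3 and 4.*

*Proof.* By Proposition 1, statement 1 implies the others, and clearly 2 implies 3. Suppose that some $L\in\mathfrak F$ is not deterministic. By Theorem 1 it has infinite width. Since $\Phi_L\in\mathfrak F$, Theorem 2 refutes both 3 and 4. $\square$

*Remark 1.* If $L$ is deterministic, so is $\Phi_L$. By Proposition 1 and Theorem 2, $L$ then has finite width. So a definable language is deterministic exactly when its width is finite.

*Remark 2.* We do not compute the constants $D$ and $B$ from $L$, and the reduction does not need us to. There is in fact no algorithm that tells which case applies, since determinisability of timed automata is undecidable [11].

## 6 Case Study: One Timed Modality

Let $I\subseteq[0,\infty)$ be a nonempty interval whose finite endpoints are integers. The logic $\mathrm{TL}[I]$ is built from letters, Boolean connectives, and the modalities $\Diamond_I$ and $\Diamond=\Diamond_{[0,\infty)}$. The formula $\Diamond_J\psi$ holds at index $i$ if $\psi$ holds at some $j>i$ with $t_j-t_i\in J$. Formulas are evaluated at the origin, which carries no letter.

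**Corollary 1.** *If $I$ has a positive finite endpoint, then $\mathrm{TL}[I]$ has a fixed formula whose threshold problem over PTAs is undecidable, and whose maximum acceptance probability is irrational for some PTA.*

*Proof.* We first check that $\mathrm{TL}[I]$ is a formalism. Only closure under inverse views needs an argument. For a view $h$, the statement "$h$ relabels this event by $a$" is a Boolean combination $\chi_a$ of letters and formulas $\Diamond b$. Put $\chi=\bigvee_a\chi_a$. A formula for the inverse image is obtained by recursively replacing each letter $a$ by $\chi_a$ and each $\Diamond_J\psi$ by $\Diamond_J(\chi\wedge\psi)$.

Let $c\ge1$ be an endpoint of $I$, and let $L$ be the language of
$$\Diamond\bigl(a\wedge\neg(\Diamond_I b\leftrightarrow\Diamond_I b')\bigr).$$
Let $w$ consist of $a$-events at times $0<t_1<\dots<t_m<1$. Fix $i$, put $p=c+t_i$, and consider the continuation $(b,p)(b',p+\varepsilon)$ for a small $\varepsilon>0$. Move $b$ to a point adjacent to $p$.

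At every $a$-event other than the $i$-th, $\Diamond_I b$ and $\Diamond_I b'$ agree both before and after the move. At the $i$-th, the truth of $\Diamond_I b'$ is unchanged. Since $c$ is an endpoint of $I$, the truth of $\Diamond_I b$ changes for at least one direction of the move.

So $c<c+t_1<\dots<c+t_m$ is a chain along $w$, and $L$ has infinite width. Theorem 2 applies to $\Phi_L$, which is expressible in $\mathrm{TL}[I]$. $\square$

For $I=[0,1]$ this logic is a fragment of MITL, and its formulas translate into nondeterministic timed automata (cf. [2, 23]). The automaton guesses the truth values of all subformulas. It checks each $\Diamond_{[0,1]}\psi$ with two clocks, one for the oldest pending positive guess and one for the latest pending negative guess.

Acceptance at the first final location is a special case of Rabin acceptance. So the threshold problem for maximum acceptance probabilities, left open in [12], is undecidable already for one fixed nondeterministic timed automaton.

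## 7 Conclusion

We considered classes of MSO-definable properties of finite timed words that test for letters and are closed under Boolean operations and inverse views. For these classes, exact verification of PTAs is decidable precisely when every property is deterministic. A single nondeterministic property yields a fixed specification with an undecidable threshold problem and with irrational optimal probabilities.

The result has three limits, each of which suggests a question. First, it concerns exact thresholds. The series in Proposition 4 converges geometrically, so the values we construct can be approximated, and we do not determine which formalisms admit approximation. Second, our views use look-ahead so that a round can be challenged after it has ended. We do not know whether plain renaming and hiding suffice. Third, we do not characterise formalisms over infinite words, where residuals no longer determine acceptance.

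## 8 Related Works

The closest work is that of Fu, Li and Li [12], which supplies the decidable side of Theorem 3 and extends the untimed case [20]. Sproston [21] studies PTAs with several sure and threshold objectives. We know of no earlier result showing that determinism of the specification is necessary.

Undecidability is known for timed games with particular nondeterministic winning conditions. This includes MITL and event-clock logic [7, 10] and one-clock timed automata [14]. The idea of letting an opponent challenge one step of an encoding is familiar from this literature. Those reductions design the winning condition for the encoding. Theorem 2 has to work with an arbitrary given language, and its only opponent is a public coin.

Machine-independent characterisations of deterministic timed languages are due to Maler and Pnueli [18] and to Bojańczyk and Lasota [6]. Clemente, Lasota and Piórkowski [8] characterise determinisable one-clock languages by bounded supports of their residuals, and Proposition 3 adapts this approach to definable languages. Critical points are a timed analogue of the memorable values of Benedikt, Ley and Puppis [3]. What we add is the passage from many critical points to long chains (Proposition 2) and the use of chains as commitments (Lemma 5 and Proposition 4).

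The optimisation problem in Proposition 4 is that of a discounted unobservable Markov decision process. Its undecidability, by reduction from probabilistic automata, is due to Madani, Hanks and Condon [16]. The proof of Theorem 2(a) follows their idea.

## A Proofs for Technical Results

We use the composition theorem for MSO (see [17]). Over a finite relational signature there are finitely many rank-$q$ theories, and the rank-$q$ theory of a disjoint union is determined by those of its two parts. This remains true after the relations of the union are redefined by fixed quantifier-free formulas, which may test to which part an element belongs. We apply the theorem to the distance predicates with constants at most $M$.

**Proof of Lemma 1.** Write each timestamp of $u$, including the origin, as $\tau=\hat\tau-c$ with $\hat\tau\in[r,r+1)$ and an integer $c\ge0$. Annotate it with $\min(c,M+1)$ and with the slot, or the gap after a slot, that contains $\hat\tau$. Write each timestamp of $v$ as $t=\hat t+c'$ with $\hat t\in[r,r+1)$. Then
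$$t-\tau=(\hat t-\hat\tau)+c+c',\qquad|\hat t-\hat\tau|<1.$$

The point $\hat t$ lies in a slot, and $\hat\tau$ can lie in the same slot only if that slot is a singleton. So the annotations determine the sign of $\hat t-\hat\tau$. They therefore determine how $t-\tau$ compares with $0,\dots,M$; in particular, $t-\tau>M$ if $c$ or $c'$ exceeds $M$.

Thus the structure of $uv$ arises from the disjoint union of the two annotated structures by a quantifier-free redefinition. The same redefinition works for $uv'$. The composition theorem gives the claim. $\square$

**Proof of Lemma 2.** Choose $H$ so that every untimed word over $\Sigma$ has the same rank-$q$ theory as one of length at most $H$. Let $z'$ be such a word for $z$.

The events at time $t$ are at distance zero from one another. Each other element has the same order and distance relations to all of them. Annotate the other elements with these relations. The whole structure is then a quantifier-free redefinition of the disjoint union of the annotated remainder and the untimed word $z$. So replacing $z$ by $z'$ preserves its rank-$q$ theory. $\square$

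**Proof of Lemma 3.** (a) Take a witness $(v,v[p\to p'])$. The move preserves all signs in (Inv) between two timestamps of $u$, and between two timestamps of $v$. So it changes the sign of $p+k-\tau-c$ for some $k\ge0$, some timestamp $\tau$ of $u$ and some $c\le M$. As $p'$ is adjacent to $p$, this forces $\tau=p-(c-k)$. Since $\tau\le r<p$, we have $1\le c-k\le M$.

(b) Let $\pi$ be supported in $J$, and let $v$ be a continuation. We pass from $v$ to $\pi(v)$ by moving its positions in $J$ one at a time. First move those that $\pi$ decreases, in increasing order. Then move those that it increases, in decreasing order. No position ever meets another.

Divide each move into finitely many steps, so that the closed interval swept by a step contains at most one position of $u$, and only as an endpoint. Each step is then a move $[p\to p']$ with $p\in J$ and $p'$ adjacent to $p$, or the inverse of such a move. No point of $J$ is critical, so no step changes membership in $R(u,r)$.

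(c) Take a witness $(v,v[p\to p'])$ for $(ux,r')$, with $p'$ so close to $p$ that the position of $r$ is not swept. The move leaves $x$ unchanged. Hence $(xv,\,x\,v[p\to p'])$ is a witness for $(u,r)$. $\square$

**Proof of Proposition 1.** Deterministic languages are definable, include the languages $\Diamond b$, and are closed under Boolean operations [1].

Let $\mathcal A$ be a total DTA for $K$, and let $h$ be a view from $\Gamma$. For each $S\subseteq\Gamma$ we maintain the configuration $\nu_S$ that $\mathcal A$ has reached on the view of the input so far, under the hypothesis that $S$ is the set of letters still to come. On reading $b$, the new $\nu_S$ is the successor of the old $\nu_{S\cup\{b\}}$ under $h(b,S)$. If $h(b,S)=\varepsilon$, it is that configuration itself. We accept if $\nu_\emptyset$ is accepting.

To avoid copying clock values, we use a pool of clocks. The mode assigns a pool clock to each pair of a set $S$ and a clock of $\mathcal A$. If the pool has one clock more than there are pairs, some clock is always unassigned, and it can serve for all the resets of a step. This gives a DTA for $h^{-1}(K)$.

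Now let $K$ be deterministic, and add a flag to the labels of the final locations of $\mathcal C$. Run the DTA for $K$ on the emitted events up to and including the first flagged one, and then enter an accepting or a rejecting sink accordingly. This is a DTA with a Rabin condition. By [12, Section 4], the supremum of its acceptance probability over time-divergent schedulers is computable in exponential time, as an optimal reachability probability in a finite Markov decision process. That process has rational transition probabilities, so the value is rational. $\square$
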